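# A short proof of Ferland's theorem on domains of quasi-convexity and pseudo-convexity for quadratic functions

Claude

*Autonomous unpublished manuscript*

**We derive from one inequality Ferland's description of the solid convex sets in a real normed space on which a nonconvex quadratic function is quasi-convex or pseudo-convex. Each such set lies in a translate of the closure of a domain of negativity, provided the function has a critical point. Ferland's completeness assumption, in the Hilbert space sense in which his proof uses it, is needed only to produce that point.**

**1. Introduction.** Martos [11], [12] and Cottle and Ferland [5] characterize the quadratic functions that are quasi-convex or pseudo-convex on the nonnegative orthant. Solid convex sets in $\mathbb R^n$ are treated by Ferland [7], [8], Schaible [14], and Tammer [16]. In [9], Ferland passes to normed spaces. His main results, [9, (23) and (24)], rest on the arguments of [7] and on Koecher's theory of domains of positivity [10]. This paper gives a short, self-contained proof of those results and of their converse.

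The shortest earlier route known to us is finite-dimensional. It begins with the condition of Arrow and Enthoven [1] that the Hessian be semidefinite on the hyperplane orthogonal to the gradient. It then analyzes that condition through eigenvalues, or through the inertia of a bordered matrix and a generalized inverse; see [6], [4], and [3, Chapter 6]. We begin with the same condition but apply it to one explicit vector. The resulting inequality, (13) below, gives the signature of the form, its continuity, the critical point, and the location of the set. No diagonalization, inertia formula, or reduction to the nondegenerate case is needed. The converse follows from the trapezoid rule, without any second-order sufficiency theorem.

Two ideas used here are borrowed. Testing a form on the vector in which a plane meets a hyperplane is a familiar device for hyperbolic forms; see Shenfeld and van Handel [15, Lemma 2.9] and, for arbitrary vector spaces, Brauner and Ortega-Moreno [2, Lemmas 2.2 and 2.9]. Requiring the derivative to keep one sign along each direction of negative curvature is Martos's idea for the orthant [11], [12].

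Definitions are collected in §2, and §3 describes the domains of negativity that occur. The main theorem and its converse are proved in §4. Two hypotheses have to be stated more exactly than in [9]. For the converse, the pair of domains must contain every vector at which the form is negative. The completeness assumption must refer to an orthogonal decomposition and to the norm given by the form. Examples in §§4 and 5 show that the results are false otherwise. In §5 we also give a criterion that needs no completeness.

*Note.* Schaible [13] treats general real linear spaces by another approach. We have not been able to compare our argument with the texts of [7], [13], and [16], and we claim no priority for the criterion in §5.

**2. Definitions.** Throughout, $X$ is a real normed space and $L$ is a symmetric bilinear form on $X$, continuous in each variable separately. We put $Q(x)=L(x,x)$, fix a linear form $P$, and consider
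$$R(x)=\tfrac12Q(x)+P(x).$$
Neither $Q$ nor $P$ is assumed continuous. The *radical* of $L$ is $X(L)=\{x\mid L(x,\cdot)=0\}$. The derivative of $R$ at $x$ is the linear form
$$G_x(v)=L(x,v)+P(v).$$
For fixed $v$, this is a continuous affine function of $x$. Expanding $Q(x+v)$ gives
$$R(x+v)-R(x)=G_x(v)+\tfrac12Q(v)=\tfrac12\bigl(G_x(v)+G_{x+v}(v)\bigr).\tag{1}$$
Let $M=\{a\mid G_a=0\}$ be the set of critical points. Then
$$G_x=L(x-a,\cdot)\qquad(x\in X,\ a\in M).\tag{2}$$

As in [9], $R$ is *quasi-convex* on a set $S$ if, for all $x,y\in S$,
$$R(y)\le R(x)\quad\text{implies}\quad G_x(y-x)\le0,\tag{3}$$
and *pseudo-convex* on $S$ if, for all $x,y\in S$,
$$G_x(y-x)\ge0\quad\text{implies}\quad R(y)\ge R(x).\tag{4}$$

A convex set $S$ is *solid* if its interior $S^\circ$ is nonempty. In that case $S^\circ$ is convex and dense in $S$. Along a line with direction $v$, the second derivative of $R$ is $Q(v)$. Hence $R$ fails to be convex on a solid convex set exactly when $Q$ takes a negative value.

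A set $Y\subset X$ is a *domain of negativity* if

(a) $Y$ is open and nonempty;

(b) $L(z,w)<0$ for all $z,w\in Y$;

(c) for each $z\notin Y$ there is $w\in\bar Y\setminus X(L)$ with $L(z,w)\ge0$.

**3. Domains of negativity.** The domains we need are ordinary Lorentz cones. Call a vector $e$ an *axis* if $Q(e)=-1$ and $Q\ge0$ on $e^\perp=\{u\mid L(e,u)=0\}$. Given an axis, put
$$\tau(z)=-L(e,z),\qquad z'=z-\tau(z)e\in e^\perp,\qquad \|z\|=Q(z')^{1/2}.$$
The Cauchy–Schwarz inequality holds on $e^\perp$. So $\|\cdot\|$ is a seminorm on $X$, not to be confused with the given norm, and
$$L(z,w)=L(z',w')-\tau(z)\tau(w),\qquad |L(z',w')|\le\|z\|\,\|w\|.\tag{5}$$
The *cone of $e$* is the convex set $Y=\{z\mid \|z\|<\tau(z)\}$. The cone of $-e$ is $-Y$. Since $Q(z)=\|z\|^2-\tau(z)^2$, the union of these two cones is $\{z\mid Q(z)<0\}$.

(6) **PROPOSITION.** *Let $Y$ be the cone of an axis whose seminorm is continuous. Then $\bar Y=\{z\mid\|z\|\le\tau(z)\}$, and the domains of negativity are exactly $Y$ and $-Y$.*

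*Proof.* The set $Y$ is open and contains $e$. If $\|z\|\le\tau(z)$, then $z+\varepsilon e\in Y$ for all $\varepsilon>0$, which gives the formula for $\bar Y$. By (5), a vector $w\in\bar Y$ lies in $X(L)$ exactly when $\tau(w)=0$. Hence
$$L(z,w)\le(\|z\|-\tau(z))\,\tau(w)<0\qquad(z\in Y,\ w\in\bar Y\setminus X(L)),\tag{7}$$
and (b) follows. For (c), let $\|z\|\ge\tau(z)$. If $\|z\|=0$, take $w=e$. Otherwise take $w=z'+\|z\|e$, for which $L(z,w)=\|z\|(\|z\|-\tau(z))\ge0$. Thus $Y$ is a domain of negativity, and so is $-Y$.

Let $Z$ be any domain of negativity. By (b) it lies in $Y\cup(-Y)$, and by (b) and (7) it cannot meet both cones. Say $Z\subset Y$. Condition (c) for $Z$, applied to a point of $Y\setminus Z$, would contradict (7). So $Z=Y$. ∎

**4. Domains of quasi-convexity and pseudo-convexity for quadratic functions.** We begin with the sufficient condition. Consider a domain of negativity $Y$ such that
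$$Y\cup(-Y)=\{v\mid Q(v)<0\},\tag{8}$$
and put
$$D(Y)=\{x\mid G_x(y)\le0\text{ for all }y\in Y\}.$$

(9) **THEOREM.** *If $Y$ is a domain of negativity satisfying* (8), *then $R$ is quasi-convex on $D(Y)$ and pseudo-convex on $D(Y)\setminus M$. In particular, if $M$ is nonempty, then $R$ is quasi-convex on $\bar Y+M$ and pseudo-convex on $(\bar Y\setminus X(L))+M$.*

*Proof.* Let $x,y\in D(Y)$ and $v=y-x$. If $Q(v)\ge0$, then $R(y)-R(x)\ge G_x(v)$ by (1), and both (3) and (4) hold.

Suppose $Q(v)<0$, so that $v$ or $-v$ is in $Y$. If $G_x(v)>0$, it must be $-v$. Then $G_y(v)\ge0$, and (1) gives $R(y)>R(x)$. This proves (3), and it proves (4) unless $G_x(v)=0$. In that case the linear form $G_x$ is nonpositive on the open set $Y$ and vanishes at one of its points. Hence $G_x=0$, that is, $x\in M$.

Finally, let $x=z+a$ with $z\in\bar Y$ and $a\in M$. By (2) and (b), $G_x=L(z,\cdot)$ is nonpositive on $Y$, and it is the zero form only if $z\in X(L)$. ∎

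Condition (8) holds for the pair constructed in [9, §3], but it is not mentioned in the statement [9, (20)]. It cannot be omitted. For $Q(x)=-x_1^2-x_2^2$ and $P=0$ on $\mathbb R^2$, the open positive quadrant satisfies (a)–(c), yet (3) fails for the two unit coordinate vectors.

For the existence of a critical point we use the following assumption.

(10) There is a decomposition $X=E^+\oplus E^-\oplus E^0$ into mutually $L$-orthogonal subspaces, on which $Q$ is positive definite, negative definite, and zero, respectively, and $E^+$ is complete in the norm $Q^{1/2}$.

This is [9, (21)] as it is used in the proof of [9, (22)], except that we do not ask for $E^-$ to be complete. It always holds in finite dimensions. We use it only through the Riesz theorem: a bounded linear form on a real Hilbert space is the inner product with a fixed vector.

The next theorem contains [9, (23) and (24)].

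(11) **THEOREM.** *Let $R$ be quasi-convex or pseudo-convex, but not convex, on a solid convex set $S$.*

(i) *If* (10) *holds, then $M$ is nonempty.*

(ii) *There are exactly two domains of negativity. They are the cones of two opposite axes, and so they satisfy* (8).

(iii) *If $M$ is nonempty, then $S\subset\bar Y+M$ for one of these two domains $Y$. In the pseudo-convex case, $S\subset(\bar Y\setminus X(L))+M$.*

*Proof.* We first verify the Arrow–Enthoven condition:
$$x\in S^\circ\ \text{ and }\ G_x(v)=0\quad\text{imply}\quad Q(v)\ge0.\tag{12}$$
Suppose instead that $Q(v)<0$, and scale $v$ so that $x\pm v\in S$. By (1), $R(x+v)=R(x-v)<R(x)$. The inequality contradicts (4). The equality contradicts (3), because $G_{x-v}(2v)=-2Q(v)>0$.

Since $R$ is not convex, there is a vector $e$ with $Q(e)=-1$. If (10) holds, then $Q\ge0$ on $E^+\oplus E^0$, so $E^-\ne\{0\}$, and we take $e\in E^-$. By (12), the affine function $x\mapsto G_x(e)$ has no zero on the convex set $S^\circ$. Replacing $e$ by $-e$ if necessary, we may assume it is negative on $S^\circ$, and hence nonpositive on $S$.

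For $x\in S^\circ$ and $u\in e^\perp$, the vector $v=G_x(e)u-G_x(u)e$ satisfies $G_x(v)=0$. So (12) gives
$$0\le Q(v)=G_x(e)^2Q(u)-G_x(u)^2.$$
Therefore $e$ is an axis and, by continuity in $x$,
$$|G_x(u)|\le-G_x(e)\,\|u\|\qquad(x\in S,\ u\in e^\perp).\tag{13}$$
Each of the three assertions follows from this inequality.

(i) As $Q\ge0$ on $e^\perp$, we have $E^-=\mathbb Re$. Fix $x\in S$. By (13), $G_x$ vanishes on $E^0$ and is bounded on the Hilbert space $E^+$. So $G_x=L(b,\cdot)$ on $E^+$ for some $b\in E^+$. With $c=b-G_x(e)e$, the forms $G_x$ and $L(c,\cdot)$ agree on all three summands. Hence $x-c\in M$.

(ii) Fix $x\in S^\circ$. Whenever $x\pm h\in S$, inequality (13) gives
$$2\|h\|^2=G_{x+h}(h')-G_{x-h}(h')\le-2G_x(e)\,\|h\|.$$
Thus the seminorm is bounded by $-G_x(e)$ near $0$, so it is continuous, and (6) applies.

(iii) Let $Y$ be the cone of $e$. Take $a\in M$ and $x\in S$, and put $z=x-a$. By (2), $\tau(z)=-G_x(e)\ge0$, and (13) with $u=z'$ reads $\|z\|^2\le\tau(z)\|z\|$. Hence $z\in\bar Y$. This shows that $S\subset\bar Y+a$ for every $a\in M$.

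Suppose now that $R$ is pseudo-convex and $z\in X(L)$. Then $x\in M$, so the nonempty open set $S^\circ-x$ lies in $\bar Y$ and therefore contains some $v\in Y$. By (1), $R(x+v)<R(x)$, although $G_x(v)=0$. This contradicts (4). ∎

For a quadratic form we have $P=0$ and $M=X(L)$, so (10) is not needed, and we recover [9, (18) and (19)]. Part (ii), applied to a ball in $Y+M$, also shows that (8) is necessary for the conclusion of [9, (20)].

(14) **COROLLARY.** *Let $M$ be nonempty, and let $Y$ be a domain of negativity satisfying* (8). *Then $\bar Y+M$ is maximal among the convex sets on which $R$ is quasi-convex, and $(\bar Y\setminus X(L))+M$ is maximal among those on which $R$ is pseudo-convex.*

*Proof.* By (9), Theorem (11) applies to a ball in $Y+M$. So $Y$ is the cone of an axis $e$, and $\bar Y\setminus X(L)=\{z\in\bar Y\mid\tau(z)>0\}$. Both sets in the statement are therefore solid and convex, and (9) gives the stated properties.

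By (11)(iii), a convex superset with the same property lies in the set itself or in its counterpart for $-Y$. The second case is impossible, since $G_x(e)\ge0$ on $-\bar Y+M$, whereas $G_x(e)=-1$ on $e+M$. ∎

**5. The completeness assumption.** If $t\in X(L)$, then $t\in e^\perp$ and $\|t\|=0$, so (13) gives $P(t)=0$. Hence (11)(i) remains true with (10) replaced by any hypothesis that ensures the alternative in [9, (22)], namely that $M$ is nonempty unless $P$ is nonzero somewhere on $X(L)$. Without any such hypothesis we still have the following criterion.

(15) **COROLLARY.** *Suppose $R$ is not convex on the solid convex set $S$. Then $R$ is quasi-convex on $S$ if and only if $S\subset D(Y)$ for some domain of negativity $Y$ satisfying* (8). *It is pseudo-convex on $S$ if and only if $S\subset D(Y)\setminus M$ for some such $Y$.*

*Proof.* Sufficiency is (9). For necessity, let $Y$ be the cone in the proof of (11). For $x\in S$ and $y\in Y$, inequality (13) gives
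$$G_x(y)=G_x(y')+\tau(y)G_x(e)\le(\tau(y)-\|y\|)\,G_x(e)\le0.$$
In the pseudo-convex case, $S$ does not meet $M$, by (11)(iii) and (2). ∎

The wording of [9, (21)] neither names the norm in which the summands are complete nor says that they are orthogonal. Both points matter.

(16) **EXAMPLE.** Let $V$ be a dense subspace of a Hilbert space $H$, and let $p\in H\setminus V$. Give $V$ any norm that makes the inclusion in $H$ continuous. On $X=\mathbb R\times V$ put
$$Q(t,u)=\langle u,u\rangle-t^2,\qquad P(t,u)=\langle p,u\rangle.$$
Then $G_{(t,u)}(s,w)=\langle u+p,w\rangle-ts$, so $M$ is empty. Let $Y$ be the cone of the axis $(1,0)$. By the Cauchy–Schwarz inequality, the solid convex set $S=\{(t,u)\mid t\ge|u+p|_H\}$ lies in $D(Y)$. By (6) and (9), $R$ is quasi-convex and pseudo-convex on $S$, and it is not convex there. Now take $E^-=\mathbb R\times\{0\}$ and $E^0=\{0\}$, and specialize in two ways.

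First, let $V=\ell^2$ with its usual norm, let $H$ be the space of sequences with $\sum u_n^2/n^2<\infty$, and let $p=(1,1,\dots)$. With $E^+=\{0\}\times V$, the summands are orthogonal and complete in the norm of $X$. So completeness in that norm does not suffice for (11)(i).

Second, let $\varphi$ be a discontinuous linear form on a Hilbert space $H_0$. Let $V$ be its graph, a dense subspace of $H=H_0\times\mathbb R$, with the norm of $H$, and let $p=(0,1)$. On the subspace $E^+=\{(\varphi(w),(w,\varphi(w)))\mid w\in H_0\}$, which is complementary to $E^-$, the form $Q$ equals $|w|_{H_0}^2$. Thus $E^+$ is complete in the norm $Q^{1/2}$, so orthogonality cannot be omitted from (10) either.
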